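# Minimax-Optimal Identification of Linear Constraints under Unknown and Singular Noise from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal in $\mathbb R^d$ obeys $m$ unknown linear relations. It is observed through noise whose covariance has known support but is otherwise unknown and possibly singular. The recent end-to-end guarantee for GenEVD needs $n\gtrsim m^2d$ samples and an initial error of order $m^{-1/2}$, and it gives operator-norm error $\sqrt{md/n}$. We improve all three quantities with a new polynomial-time estimator. Under the same assumptions, $n\gtrsim d$ samples and a dimension-free basin give error $\sqrt{md/n}$ in the stronger Frobenius norm. With $n\gtrsim md$ samples, the operator-norm error is $\sqrt{d/n}$ up to logarithms. For Gaussian noise and any sub-Gaussian signal, it is $\sqrt{d/n}$ as soon as $n\gtrsim d$. The bounds hold for every support with an injective moment map, and they involve no condition number of the signal or observation covariance. Lower bounds show that the Gaussian rate and the basin radius are optimal, and that the Gaussian guarantee fails for general sub-Gaussian observations.

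## 1 Introduction

Conservation laws and balance equations confine a measured system to a subspace. We observe $y^{(t)}=x^{(t)}+\epsilon^{(t)}\in\mathbb R^d$, where $Ax^{(t)}=0$ for an unknown matrix $A$ of rank $m$. The task is to recover the row space of $A$ together with the noise covariance $\Sigma_\epsilon$, of which only the support is known.

Narasimhan & Shah (2008) proposed alternating between the two unknowns. Anonymous (2027) extended this scheme to singular $\Sigma_\epsilon$ under the name GenEVD and proved an end-to-end guarantee (their Theorem 8). To our knowledge it is the best available guarantee for general supports. It leaves four challenges.

**Challenge 1: Sample Size.** The theorem requires $n\gtrsim m^2d$. When the number of relations is proportional to $d$, this is $d^3$ samples, whereas order $d$ suffices if $\Sigma_\epsilon$ is known.

**Challenge 2: Accuracy.** Its operator-norm error exceeds the known-noise rate $\sqrt{d/n}$ by a factor $\sqrt m$. No deterministic perturbation bound can remove this factor. A small change of the observation covariance in operator norm can move the constraint subspace by order $\sqrt m$ times as much (Appendix E.2).

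**Challenge 3: Initialization and Conditioning.** The basin shrinks as $m^{-1/2}$. The sample size grows with the sixth power of the condition number of the observation covariance, so the guarantee deteriorates as the noise vanishes.

**Challenge 4: Dense Supports.** Sharp rates are known for diagonal noise and incoherent signals (Zhang et al., 2022; Li & Shkolnik, 2024; Zhou & Chen, 2025). Extensions to off-diagonal patterns also rely on incoherence (Chandrasekaran et al., 2011; Zhang et al., 2022). Here the signal may be coherent, and $\Sigma_\epsilon$ may have order $d^2$ free entries.

**Table 1:** Guarantees for general supports, at fixed conditioning and confidence. The last column indicates whether the full bound is free of the condition numbers of the signal and observation covariances.

| Guarantee | Noise | Samples | Basin radius | Error | Free |
|---|---|---|---|---|---|
| GenEVD | sub-Gaussian | $m^2d$ | $m^{-1/2}$ | $\sqrt{md/n}$, operator | ✗ |
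| Theorem 1(i) | sub-Gaussian | $d$ | $1$ | $\sqrt{md/n}$, Frobenius | ✓ |
| Theorem 1(ii) | sub-Gaussian | $md$ | $1$ | $\sqrt{d/n}\,\log d$, operator | ✓ |
| Theorem 1(iii) | Gaussian | $d$ | $1$ | $\sqrt{d/n}$, operator | ✓ |

### 1.1 Our Approach Separates Convergence from Bias

**A Dimension-Free Contraction.** We keep the moment equation of GenEVD and build on its observation that subspace errors enter only at second order. We write the equation as a Schur complement and confine the iterates to an operator-norm ball. On that ball the update contracts in Frobenius norm.

**Cancelling the Bias.** Inverting the moment equation can amplify a deterministic error by $\sqrt m$ in operator norm, but it cannot do so to a Gaussian fluctuation. The obstacle is therefore bias. We rotate the samples at random and average them with complex weights, which cancels the first $O(\log d)$ orders of bias.

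These tools have precedents. Bias reduction combined with Gaussian concentration is the approach of Koltchinskii (2017, 2022) to smooth functionals of a covariance; see also Chang & Kuchibhotla (2026). Koltchinskii's bounds depend on smoothness in operator norm, which here carries the factor $\sqrt m$. Complex perturbations are a familiar correction for measurement error (Novick & Stefanski, 2002), and our weights come from the zeros studied by Szegő (1924). Our contribution is the recovery theory, and we claim no novelty for the weights.

### 1.2 Contributions and Guarantees

1. **Linear sample complexity.** Under the assumptions of GenEVD, order $d$ samples suffice, the basin is dimension-free, and the covariance condition numbers disappear.
2. **The optimal operator-norm rate.** We remove the factor $\sqrt m$ completely for Gaussian noise, and up to logarithms for sub-Gaussian observations.
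3. **Matching limits.** We prove lower bounds for the rate, for its dependence on the confidence level, and for the basin radius.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\sharp$ for either matrix norm. Linear maps between matrix spaces are measured from Frobenius norm to Frobenius norm. Transposes never conjugate, and polynomials in a complex matrix never involve conjugated entries. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants.

## 2 Problem Formulation

**Observation model.** The pairs $(x^{(t)},\epsilon^{(t)})$, $t\le n$, are i.i.d. and centered, and their two components are uncorrelated. Thus $\Sigma_y=\Sigma_x+\Sigma_\epsilon$. The constraint subspace $\mathcal C=\mathrm{Null}(\Sigma_x)$ has dimension $m\in[1,d-1]$, orthonormal basis $V$ and projector $P$. The matrix $\Sigma_\epsilon\succeq0$ lies in the space $\mathcal L$ of real symmetric matrices with a known nonempty support $\mathcal S$.

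**Assumption 1 (Sub-Gaussian observations).** $\Sigma_y\succ0$, and for some $K\ge1$ we have $\|\langle y,v\rangle\|_{\psi_2}\le K\sqrt{v^\top\Sigma_yv}$ for all $v$.

**Assumption 2 (Injective moment map).** The following constant is finite:
$$\kappa:=\sup_{0\ne H\in\mathcal L}\frac{\|H\|_F}{\|V^\top HV\|_F}\ \ge 1 .$$

These are the assumptions of Anonymous (2027), whose constant $\kappa_\Phi$ satisfies $\kappa_\Phi\le\kappa\le\sqrt2\kappa_\Phi$. One part of our theorem uses a further assumption.

**Assumption 3 (Gaussian noise).** The noise $\epsilon$ is Gaussian, possibly degenerate, and independent of $x$.

**Parameters and loss.** Let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma_x$, and let $\sigma^2>0$ be any upper bound on $\|\Sigma_\epsilon\|$. For $\delta\in(0,1)$ put
$$\nu=\sigma^2/\lambda,\qquad h=\sqrt{1+\kappa^2\nu},\qquad p=d+\log(1/\delta).$$
We measure both errors at once by
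$$\mathrm{err}_\sharp=\max\left\{\frac{\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|_\sharp}{\kappa\sigma^2},\ \frac{\|\widehat P-P\|_\sharp}{\sqrt\nu+\kappa\nu}\right\}.$$

**From the moment equation to a Schur complement.** Let $[V_0\ U_0]$ be an orthogonal matrix, with $V_0\in\mathbb R^{d\times m}$ a rough basis for $\mathcal C$. Let $\mathcal T$ be the pseudoinverse of the map $\mathcal L\to\mathbb R^{m\times m}$, $H\mapsto V_0^\top HV_0$. We extend $\mathcal T$ complex-linearly, with values in $\mathcal L_{\mathbb C}=\mathcal L+i\mathcal L$.

Given an estimate $\widetilde S$ of $\Sigma_y$ and a candidate noise covariance $D$, set $M=\widetilde S-D$ and
$$W(D)=V_0-U_0(U_0^\top MU_0)^{-1}U_0^\top MV_0,\qquad G(D)=\mathcal T\big(W(D)^\top M\,W(D)+V_0^\top DV_0\big).\tag{1}$$
If $\widetilde S=\Sigma_y$, then $W(\Sigma_\epsilon)$ spans $\mathcal C$ and $G(\Sigma_\epsilon)=\Sigma_\epsilon$.

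## 3 Recovery with Singular Noise Covariance at the Optimal Rate

Let $J=1+\lceil\frac12\log_2d\rceil$ and $N=J\lfloor n/(2J)\rfloor$. Define $w_1,\dots,w_J\in\mathbb C$ by
$$\sum_{k=0}^J\frac{z^k}{k!}=\prod_{j=1}^J(1+w_jz).\tag{2}$$
Let $\Omega$ be the $N\times N$ diagonal matrix in which each value $Jw_j/N$ appears $N/J$ times.

> **Algorithm 1** Debiased Schur iteration
>
> **Input:** Samples, $m$, support $\mathcal S$, real symmetric initial matrix $D_0$, budget $T$.
>
> 1. Let $S_0$ be the sample covariance of the first $n-N$ samples. Collect the rest in $Y\in\mathbb R^{d\times N}$.
> 2. Let $V_0$ hold the bottom $m$ eigenvectors of $S_0-D_0$ and $U_0$ the others. Let $\widehat\lambda$ be the $(m+1)$-th smallest eigenvalue.
> 3. Set $\rho=\widehat\lambda/(40\|\mathcal T\|)$ and $\mathcal D=\{D=D^\top\in\mathbb C^{d\times d}:\|D-D_0\|\le\rho\}$.
> 4. Draw a Haar orthogonal $N\times N$ matrix $O$ and set $\widetilde S=YO\,\Omega\,O^\top Y^\top$.
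> 5. For $k=0,\dots,T-1$, set $D_{k+1}=\Pi_{\mathcal D}(G(D_k))$.
>
> **Output:** $\widehat\Sigma_\epsilon=\mathrm{Re}\,G(D_T)$ and the projector $\widehat P$ onto the column space of $\mathrm{Re}\,W(D_T)$.

The Frobenius projection $\Pi_{\mathcal D}$ clips the singular values of $D-D_0$ at $\rho$. The algorithm needs none of $\lambda,\kappa,\sigma,K$. Its output $\widehat\Sigma_\epsilon$ is supported on $\mathcal S$. Replacing it by the nearest positive semidefinite element of $\mathcal L$, in either norm, at most doubles the error in that norm.

### 3.1 The Iteration Achieves End-to-End Recovery

**Theorem 1 (Informal: end-to-end recovery).** *Suppose $\|D_0-\Sigma_\epsilon\|\le\lambda/(100\kappa)$ and $n\gtrsim K^4h^4d$. After logarithmically many iterations, $\mathrm{err}_F\lesssim K^2\sqrt{md/n}$. For Gaussian noise, $\mathrm{err}_{\rm op}\lesssim K^2\sqrt{d/n}$. Without Gaussianity, the latter bound holds up to logarithms once $n\gtrsim K^4h^4md$.*

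Appendix D gives the formal statement. The proof compares the iterates with an approximate fixed point of $G$. The three claims use expansions of that point to order zero, to all orders, and to order one, respectively.

For comparison, let $\chi$ be the condition number of $\Sigma_y$. Theorem 8 of Anonymous (2027) requires
$$\|D_0-\Sigma_\epsilon\|\le\frac{\lambda^2}{5184\sqrt m\,\kappa_\Phi\|\Sigma_x\|\chi^3},\qquad n\gtrsim K^4m^2\kappa^4\chi^6\,\frac{\|\Sigma_x\|^2\|\Sigma_y\|^2}{\lambda^4}\,p .$$
Taking $\sigma^2\le\|\Sigma_y\|$ gives $h^2\le2\kappa^2\|\Sigma_y\|/\lambda$. Up to the absolute constant in the sample size, these conditions therefore imply both of our sub-Gaussian conditions. Also $\sqrt\nu+\kappa\nu\le2\kappa\|\Sigma_y\|/\lambda$, so our Frobenius bound alone implies both error bounds of that theorem.

**Initialization and the number of relations.** If $\lambda\ge100\kappa\sigma^2$, then $D_0=0$ lies in the basin and no initial estimate is needed.

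Under the known cap $\|\Sigma_\epsilon\|\le\bar\sigma^2<\lambda$ of Anonymous (2027), $m$ can be found directly. Let $0<\tau\le(\lambda-\bar\sigma^2)/(2\lambda)$ and $n\gtrsim K^4p/\tau^2$. By (3) below, with probability at least $1-\delta$ the sample covariance lies between $(1-\tau)\Sigma_y$ and $(1+\tau)\Sigma_y$. The matrix $\Sigma_y$ has $m$ eigenvalues at most $\bar\sigma^2$, and the rest are at least $\lambda$. Hence exactly $m$ sample eigenvalues are at most $(1+\tau)\bar\sigma^2$.

### 3.2 The Minimax Limit Matches the Gaussian Rate

**Theorem 2 (Informal: minimax lower bound).** *For a block-diagonal support and Gaussian data with $n\ge\max\{h^4,\kappa^2\}d$, every estimator has worst-case subspace error of order at least $(\sqrt\nu+\kappa\nu)\sqrt{d/n}$ and covariance error of order at least $\kappa\sigma^2\sqrt{d/n}$. This holds even when a basin initialization is supplied.*

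Thus the dependence on $n,d,\lambda,\sigma$ and $\kappa$ is optimal in the worst case over supports. The proof applies Fano's inequality to signal perturbations that the noise covariance almost absorbs.

### 3.3 The Distributional and Basin Conditions Cannot Be Dropped

**Theorem 3 (Informal: sub-Gaussian lower bound).** *Under Assumptions 1 and 2 alone, at fixed conditioning, an operator-norm error of order $\min\{1,\sqrt{d\log(1/\delta)/n}\}$ is unavoidable at confidence $1-\delta$.*

At $\delta=e^{-d}$ and large $n$, this exceeds the Gaussian bound by a factor $\sqrt d$. It also shows that our sub-Gaussian operator-norm bound is sharp up to a factor $\log d$.

**Theorem 4 (Informal: the basin is sharp).** *For arbitrarily large $\kappa$, two different models can have the same observation law while both noise covariances lie within $C\lambda/\kappa$ of $D_0$.*

## 4 Conclusion

At fixed conditioning and from a dimension-free basin, an unknown supported Gaussian noise covariance costs only a constant factor in sample size and accuracy. For general sub-Gaussian observations, the same sample size gives a Frobenius-norm guarantee.

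The guarantees concern Algorithm 1 and not the GenEVD iterates. We do not show that the factor $h^4$ in the sample size is optimal. The operator-norm rate for non-Gaussian noise remains open when $d\ll n\ll md$. For diagonal noise and incoherent signals, the results cited in Challenge 4 need no basin and can be sharper.

## References

Anonymous. Provably identifying linear constraints under unknown and singular measurement noise. Submission to ICLR, 2027.

V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 21, 2011.

W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

R. Y. Chen, A. Gittens, and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1, 2012.

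N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. arXiv:1710.09072, 2017.

V. Koltchinskii. Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, third edition, 2005.

C. Li and A. Shkolnik. On minimum trace factor analysis: an old song sung to a new tune. arXiv:2402.02459, 2024.

S. Narasimhan and S. L. Shah. Model identification and error covariance matrix estimation from noisy data using PCA. *Control Engineering Practice*, 16, 2008.

S. J. Novick and L. A. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *JASA*, 97, 2002.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.

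G. Szegő. Über eine Eigenschaft der Exponentialreihe. *Sitzungsber. Berl. Math. Ges.*, 23, 1924.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

E. B. Wilson and J. Worcester. The resolution of six tests into three general factors. *PNAS*, 25, 1939.

A. R. Zhang, T. T. Cai, and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 50, 2022.

Y. Zhou and Y. Chen. Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. *Ann. Statist.*, 53, 2025.

# Supplementary Material

Appendices A and B contain the probabilistic tools, and Appendix C the deterministic analysis. Appendix D proves Theorem 1, and Appendix E proves the lower bounds. In Appendices A–D we assume $n\ge C_0K^4h^4p$ for a large absolute constant $C_0$. In particular $N\ge n/4\ge4p$. Note also that $2\le J\le d\le p$.

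## A The Weights

**Lemma 5 (Small weights that cancel bias).** *We have $\operatorname{tr}\Omega=1$ and $\|\Omega\|\le4/N$. If $S_1,\dots,S_J$ are i.i.d. real matrices with mean $\Sigma$ and all moments finite, then*
$$\mathbb Ef\Big(\sum_jw_jS_j\Big)=f(\Sigma)$$
*for every polynomial $f$ of degree at most $J$.*

*Proof.* Write $e_J(z)$ for the polynomial in (2). Since $\log e_J(z)=z+O(z^{J+1})$, comparing coefficients gives $\sum_jw_j=1$ and $\sum_jw_j^k=0$ for $2\le k\le J$.

The joint cumulants of order $k$ of the entries of $\sum_jw_j(S_j-\Sigma)$ are $\sum_jw_j^k$ times those of $S_1-\Sigma$. They vanish for $1\le k\le J$, and hence so do the joint moments of those orders. Expanding $f$ around $\Sigma$ proves the identity.

Finally, $(e^{-z}e_J(z))'=-e^{-z}z^J/J!$. For $|z|\le J/4$, integration gives
$$|1-e^{-z}e_J(z)|\le\frac{e^{|z|}|z|^{J+1}}{(J+1)!}\le\frac14\Big(\frac{e^{5/4}}4\Big)^J<1.$$
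So $e_J$ has no zero in this disc, and $|w_j|\le4/J$. ∎

## B Concentration Toolbox

We use the standard covariance bound (Wainwright, 2019, Theorem 6.5). For $n'\ge p$ i.i.d. centered vectors in $\mathbb R^d$ whose unit marginals have $\psi_2$ norm at most $K$, with probability at least $1-e^{-p}$,
$$\|\text{sample covariance}-\text{covariance}\|\le CK^2\sqrt{p/n'}.\tag{3}$$

Let $\gamma=(\Gamma_1,\Gamma_2)$ be a pair of independent standard Gaussian $d\times N$ matrices. For a matrix-valued function $F$ that is $C^1$ on $\{\operatorname{rank}\Gamma_1=d\}$, let $L_F(\gamma)$ be the norm of its derivative, from the Euclidean to the Frobenius norm.

**Lemma 6 (Frobenius derivatives control operator-norm fluctuations).** *Let $F$ be integrable, with values in complex matrices having at most $3d$ rows and columns. There is an absolute $C_1$ such that, for $1\le s\le p$,*
$$\big\|\,\|F-\mathbb EF\|\,\big\|_{L^s}\le C_1\sqrt p\,\|L_F\|_{L^s}.$$

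*Proof.* This is the Maurey–Pisier argument (Pisier, 1986). Let $\bar\gamma$ be an independent copy of $\gamma$, and put $\gamma_\phi=\gamma\sin\phi+\bar\gamma\cos\phi$. Since $N\ge2d$, the $2d$ rows of $\Gamma_1$ and $\bar\Gamma_1$ are almost surely linearly independent. The path therefore stays in the domain of $F$, and
$$F(\gamma)-F(\bar\gamma)=\int_0^{\pi/2}dF(\gamma_\phi)[\gamma_\phi']\,d\phi.$$
Each pair $(\gamma_\phi,\gamma'_\phi)$ has the law of $(\gamma,\bar\gamma)$. By the inequalities of Jensen and Minkowski, the left side of the claim is at most $\frac\pi2\big\|\,\|dF(\gamma)[\bar\gamma]\|\,\big\|_{L^s}$.

Condition on $\gamma$. For complex unit vectors $u,v$, the variable $\mathrm{Re}(u^*dF(\gamma)[\bar\gamma]v)$ is centered Gaussian with variance at most $L_F^2$. A union bound over $1/4$-nets, which have size $e^{O(d)}$, bounds the conditional $L^s$ norm by $C\sqrt{d+s}\,L_F$. ∎

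The matrix $\Theta=(\Gamma_1\Gamma_1^\top)^{-1/2}\Gamma_1$ is uniformly distributed among $d\times N$ matrices with orthonormal rows. By polar decomposition, for every fixed $B\in\mathbb R^{d\times N}$,
$$BO\ \overset{\rm law}=\ (BB^\top)^{1/2}\Theta.\tag{4}$$

**Lemma 7 (The rotated covariance).** *Let $B_1,B_2\in\mathbb R^{d\times d}$ have norm at most $2$. Put $\Xi=\sqrt NB_1\Theta+B_2\Gamma_2$ and $F=\Xi\Omega\Xi^\top$. Then*
$$\mathbb EF=B_1B_1^\top+B_2B_2^\top,\qquad\|L_F\|_{L^p}\le C/\sqrt N.$$

*Proof.* Every column of $\Xi$ has second moment $B_1B_1^\top+B_2B_2^\top$, and $\operatorname{tr}\Omega=1$. This gives the mean.

Write $\Gamma_1=S\Theta$ with $S\succ0$. The matrix $d\Theta\,\Theta^\top$ is skew-symmetric, so $\langle dS\,\Theta,d\Theta\rangle=0$. Hence $\langle d\Gamma_1,d\Theta\rangle=\langle S\,d\Theta,d\Theta\rangle$, which gives $\|d\Theta\|_F\le\|\Gamma_1^+\|\|d\Gamma_1\|_F$. Since $\|dF\|_F\le2\|\Omega\|\|\Xi\|\|d\Xi\|_F$,
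$$L_F\le\frac CN\big(\sqrt N+\|\Gamma_2\|\big)\big(1+\sqrt N\|\Gamma_1^+\|\big).$$
The two factors are independent, and the first has $L^p$ norm $O(\sqrt N)$. For $N-d\ge4$ and $t\ge1$, Halko et al. (2011, Proposition 10.4) give
$$\mathbb P\Big(\|\Gamma_1^+\|\ge\frac{te\sqrt N}{N-d+1}\Big)\le t^{-(N-d)}.$$
As $N-d\ge3p$, the second factor has $L^p$ norm $O(1)$. ∎

Define the relative errors $E_0,E_1,E$ by applying $S\mapsto\Sigma_y^{-1/2}S\Sigma_y^{-1/2}-I$ to $S_0$, $YY^\top/N$ and $\widetilde S$, respectively.

Condition on all the samples, and suppose $\|E_1\|\le1$. Let $\mathcal H$ be a linear contraction on $\mathbb C^{d\times d}$ that does not depend on $O$. Apply (4), Lemma 7 with $B_1=(I+E_1)^{1/2}$ and $B_2=0$, Lemma 6, and Markov's inequality. With probability at least $1-e^{-p}$,
$$\|\mathcal H(E-E_1)\|\le C\sqrt{p/n}.\tag{5}$$
Combining (3) and (5), there is an absolute $C_2\ge1$ such that, with probability at least $1-3e^{-p}$,
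$$\|E_0\|,\ \|E_1\|,\ \|E\|\ \le\ \eta:=C_2K^2\sqrt{p/n}.\tag{6}$$
By the choice of $C_0$, the product $h^2\eta$ is below any prescribed absolute constant. In particular $h^2\eta\le10^{-3}$.

The next lemma is used only for non-Gaussian noise.

**Lemma 8 (Linear images of a sub-Gaussian covariance).** *Let $\xi_1,\dots,\xi_N\in\mathbb R^m$ be i.i.d. and centered, with $\|\langle\xi,v\rangle\|_{\psi_2}\le K\|v\|$. Let $\mathcal H$ be a linear contraction from real symmetric $m\times m$ matrices to real symmetric $d\times d$ matrices. If $2\log(4d)\le s\le m$ and $N\ge m^2$, then with probability at least $1-e^{-s}$,*
$$\Big\|\frac1N\sum_t\mathcal H(\xi_t\xi_t^\top-\mathbb E\xi\xi^\top)\Big\|\lesssim K^2\sqrt{\frac{sd\log d}N}.$$

*Proof.* *The matrix variance.* Fix a unit vector $u$. The map $M\mapsto\mathcal H(M)u$ is a contraction. Write its coordinates as $\langle M_j,M\rangle$, $j\le d$, with $M_j$ symmetric. Then $\|\sum_ja_jM_j\|_F\le\|a\|$.

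Put $B=I+\sum_jM_j^2$, so that $\operatorname{tr}B\le2d$. Let $\Psi(v)$ be the $d\times m$ matrix with rows $v^\top M_jB^{-1/2}$. Then
$$\mathcal H(\xi\xi^\top)u=\Psi(\xi)B^{1/2}\xi.$$
For a standard Gaussian vector $g$,
$$\mathbb E\,\Psi(g)^\top\Psi(g)=I-B^{-1}\preceq I,\qquad\mathbb E\|\Psi(g)^\top a\|^2=\Big\|\sum_ja_jM_jB^{-1/2}\Big\|_F^2\le\|a\|^2.$$
Both matrix variances are at most one, so $\mathbb E\|\Psi(g)\|\le\sqrt{2\log(2d)}$ (Tropp, 2015, Theorem 4.1.1).

Talagrand's comparison theorem states that $(\mathbb E|\xi|^4)^{1/4}\le CK\,\mathbb E|g|$ for every seminorm $|\cdot|$ (Vershynin, 2018, §8.6). We apply it to $\|\Psi(\cdot)\|$. Minkowski's inequality in an eigenbasis of $B$ gives $(\mathbb E\|B^{1/2}\xi\|^4)^{1/2}\lesssim K^2\operatorname{tr}B$. By Cauchy–Schwarz, and taking the supremum over $u$,
$$\|\mathbb E\,\mathcal H(\xi\xi^\top)^2\|\lesssim K^4d\log d.$$

*The sum.* For independent, symmetrically distributed, self-adjoint $d\times d$ matrices $Z_t$ and $s\ge2\log(4d)$, Chen et al. (2012, Theorem A.1) give
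$$\Big\|\,\big\|\textstyle\sum_tZ_t\big\|\,\Big\|_{L^s}\lesssim\sqrt s\,\big\|\textstyle\sum_t\mathbb EZ_t^2\big\|^{1/2}+s\,\big\|\max_t\|Z_t\|\big\|_{L^s}.$$
After symmetrization, apply this to $Z_t=\pm\mathcal H(\xi_t\xi_t^\top)/N$ with independent signs. We have $\|Z_t\|\le\|\xi_t\|^2/N$, and a net gives $\mathbb P(\|\xi\|^2>CK^2(m+t))\le e^{-t}$. So the $L^s$ norm of the quantity in the lemma is at most
$$CK^2\Big(\sqrt{sd\log d/N}+s(m+s+\log N)/N\Big).$$
The first term dominates because $s\le m\le\min\{d,\sqrt N\}$. Markov's inequality completes the proof. ∎

## C Perturbation Toolbox

Throughout this appendix, (6) holds and $\|D_0-\Sigma_\epsilon\|\le\rho_0:=\lambda/(100\kappa)$. We repeatedly use $\kappa\sqrt\nu\le h$ and $1+\nu\le h^2$.

For any other projector $P'$, we have $\|PHP-P'HP'\|_F\le2\|P-P'\|\|H\|_F$. Its constant $\kappa'$ therefore satisfies
$$|1/\kappa-1/\kappa'|\le2\|P-P'\|.\tag{7}$$

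**Lemma 9 (The pilot).** *Let $\theta$ be the largest principal angle between $V_0$ and $V$. Then $\kappa\tan\theta\le0.023$, the moment map at $V_0$ is injective, $\|\mathcal T\|\le1.1\kappa$, and*
$$\frac\lambda{50\kappa}\le\rho\le\frac\lambda{30\kappa}.$$
*These conclusions use only the bound on $E_0$.*

*Proof.* Put $M_0=S_0-D_0$ and $b=\rho_0+\eta\sigma^2\le0.011\lambda/\kappa$. Then
$$(1-\eta)\Sigma_x-bI\preceq M_0\preceq(1+\eta)\Sigma_x+bI.$$
Hence $\|M_0V_0\|\le b$ and $|\widehat\lambda/\lambda-1|\le0.012$.

Let $a=\|\Sigma_x^{1/2}V_0\|$, and multiply the identity
$$\Sigma_xV_0=M_0V_0+(D_0-\Sigma_\epsilon)V_0-\Sigma_y^{1/2}E_0\Sigma_y^{1/2}V_0$$
by $(\Sigma_x^+)^{1/2}$. Since $\|(\Sigma_x^+)^{1/2}\Sigma_y^{1/2}\|\le h$ and $\|\Sigma_y^{1/2}V_0\|\le a+\sigma$, we get
$$a\le(b+\rho_0)/\sqrt\lambda+h\eta(a+\sigma).$$
Therefore $\kappa\sin\theta\le\kappa a/\sqrt\lambda\le0.022/0.999$. By (7), the moment map at $V_0$ is injective and $\kappa/\|\mathcal T\|\in[0.95,1.05]$. The remaining claims follow. ∎

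Consequently, for complex symmetric $D$,
$$\|D-\Sigma_\epsilon\|\le\frac\lambda{100\kappa}\ \Longrightarrow\ D\in\mathcal D\ \Longrightarrow\ \|D-\Sigma_\epsilon\|\le\frac\lambda{20\kappa}.\tag{8}$$

**Normalized coordinates.** Define
$$W_*=V(V_0^\top V)^{-1},\qquad Z=U_0(U_0^\top\Sigma_xU_0)^{-1/2}.$$
Then $\Sigma_xW_*=0$, $V_0^\top W_*=I$, $Z^\top\Sigma_xZ=I$ and $\|W_*-V_0\|=\tan\theta$. Since $\sec^2\theta\le1.01$,
$$\|W_*\|^2\le1.01,\quad\|Z\|^2\le\frac{1.01}\lambda,\quad\|\Sigma_y^{1/2}W_*\|^2\le1.01\sigma^2,\quad\|\Sigma_y^{1/2}Z\|^2\le1.01h^2.\tag{9}$$
None of these bounds involves $\|\Sigma_x\|$, which is why no condition number appears.

For $D=\Sigma_\epsilon+\Delta$, write $R_0=\Sigma_y^{1/2}E\Sigma_y^{1/2}$ and $R=R_0-\Delta$, so that $\widetilde S-D=\Sigma_x+R$. Put $m_{\rm op}=1$ and $m_F=\sqrt m$.

**Lemma 10 (Contraction).** *For $D\in\mathcal D$, the maps in (1) are defined, and*
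$$W(D)=W_*-ZQ,\qquad Q=(I+Z^\top RZ)^{-1}Z^\top RW_*,\tag{10}$$
$$\|Q\|_\sharp\le1.08\Big(\sigma h\,m_\sharp\eta+\frac{\|\Delta\|_\sharp}{\sqrt\lambda}\Big),\qquad\|W(D)-W_*\|_\sharp\le1.1\Big(\sqrt\nu\,h\,m_\sharp\eta+\frac{\|\Delta\|_\sharp}\lambda\Big).\tag{11}$$
*Moreover, $G$ is $\frac12$-Lipschitz on $\mathcal D$ in Frobenius norm.*

*Proof.* By (8) and (9), $\|Z^\top RZ\|\le1.01(h^2\eta+0.05)\le0.06$. So $Z^\top MZ=I+Z^\top RZ$ is invertible. The matrix $W=W(D)$ is the unique solution of $V_0^\top W=I$ and $Z^\top MW=0$, which gives (10). The bounds (11) follow from (9), because $Z^\top R_0W_*$ has $m$ columns.

The columns of the differential $dW$ lie in the span of $U_0$, so $dW^\top MW=0$. The derivative of $G$ at $D$ is therefore
$$H\mapsto\mathcal T(V_0^\top HV_0-W^\top HW).$$
Lemma 9 and (11) give $\kappa\|W-V_0\|\le0.023+1.1(0.001+0.05)\le0.08$. So the derivative has norm at most $1.1\cdot0.08\cdot2.08<1/2$. The set $\mathcal D$ is convex, which completes the proof. ∎

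Define $\mathcal J(H)=\mathcal T(W_*^\top HW_*)$ on $\mathcal L_{\mathbb C}$. The same calculation gives $\|\mathcal J-I\|\le1/2$. Hence $\mathcal T_*:=\mathcal J^{-1}\mathcal T$ has norm at most $2.2\kappa$, and it maps real matrices to real matrices.

Since $Z^\top MW=0$ and $W_*^\top\Sigma_x=0$, we have $W^\top MW=W_*^\top R(W_*-ZQ)$. Thus, for $D\in\mathcal D\cap\mathcal L_{\mathbb C}$,
$$G(D)-D=\mathcal T\big(W_*^\top R_0W_*-W_*^\top RZQ\big)-\mathcal J\Delta.\tag{12}$$

**Lemma 11 (Comparison with an approximate fixed point).** *Let $2^T\ge\sqrt n/\nu$. For any $D^\circ=\Sigma_\epsilon+\Delta^\circ\in\mathcal D$ with residual $\zeta=\|G(D^\circ)-D^\circ\|_F$,*
$$\mathrm{err}_\sharp\lesssim m_\sharp\eta+\frac{\|\Delta^\circ\|_\sharp+\zeta}{\kappa\sigma^2}.$$

*Proof.* The projection $\Pi_{\mathcal D}$ is nonexpansive and fixes $D^\circ$. Hence
$$\|D_{k+1}-D^\circ\|_F\le\|G(D_k)-D^\circ\|_F\le\tfrac12\|D_k-D^\circ\|_F+\zeta.$$
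Both $D_T$ and $G(D_T)$ thus lie within Frobenius distance $2^{-T}\sqrt d\,\rho+2\zeta\le\sigma^2\eta+2\zeta$ of $D^\circ$. Taking real parts increases neither norm, which proves the covariance bound.

The matrix $\widehat W=\mathrm{Re}\,W(D_T)$ satisfies $V_0^\top\widehat W=I$, so its singular values are at least one. Therefore
$$\|\widehat P-P\|_\sharp\le\sqrt2\,\|(I-P)\widehat W\|_\sharp\le\sqrt2\,\|W(D_T)-W_*\|_\sharp.$$
Now use (11) and $\sqrt\nu+\kappa\nu\ge\max\{\sqrt\nu\,h,\ \kappa\sigma^2/\lambda\}$. ∎

## D Proof of Theorem 1

**Theorem 1 (End-to-end guarantee for Algorithm 1).** *There are absolute constants $C_0,C$ with the following property. Let Assumptions 1 and 2 hold, and suppose*
$$\|D_0-\Sigma_\epsilon\|\le\frac\lambda{100\kappa},\qquad n\ge C_0K^4(1+\kappa^2\nu)^2\,p,\qquad T\ge\log_2(1+\sqrt n/\nu).$$
*Then each of the following holds with probability at least $1-\delta$.*

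*(i) $\mathrm{err}_F\le CK^2\sqrt{mp/n}$.*

*(ii) If $n\ge C_0K^4(1+\kappa^2\nu)^2\,mp$, then $\mathrm{err}_{\rm op}\le CK^2\sqrt{d\log d\,\log(d/\delta)/n}$.*

*(iii) If Assumption 3 holds, then $\mathrm{err}_{\rm op}\le CK^2\sqrt{p/n}$. That is,*
$$\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|\le CK^2\kappa\sigma^2\sqrt{\frac{d+\log(1/\delta)}n},$$
$$\|\widehat P-P\|\le CK^2\Big(\frac\sigma{\sqrt\lambda}+\frac{\kappa\sigma^2}\lambda\Big)\sqrt{\frac{d+\log(1/\delta)}n}.$$

We condition throughout on the first $n-N$ samples, with $\|E_0\|\le\eta$. Then $W_*,Z,\mathcal T,\mathcal T_*$ are fixed. Lemmas 10 and 11 are applied on the event (6).

### D.1 The Frobenius bound

Take $D^\circ=\Sigma_\epsilon$. By (9), (11) and (12),
$$\zeta\lesssim\kappa\big(\sigma^2\sqrt m\,\eta+\sigma h\eta\cdot\sigma h\sqrt m\,\eta\big)\lesssim\kappa\sigma^2\sqrt m\,\eta.$$
Lemma 11 proves (i), with failure probability $3e^{-p}\le\delta$. ∎

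### D.2 The sub-Gaussian operator-norm bound

Put $s=2\log(4d/\delta)$ and $\eta'=K^2\sqrt{sd\log d/n}$, so that $\eta\lesssim\eta'$. If $s>m$, then $mp\le2sd$ and (ii) follows from (i). Assume $s\le m$, and take
$$\Delta^\circ=\mathcal T_*(W_*^\top R_0W_*).$$
Split $E=E_1+(E-E_1)$. Apply Lemma 8 to the first part, with $\xi=W_*^\top y/\sigma$, and apply (5) to the second. Together with (6) and (9), this gives
$$\|\Delta^\circ\|\lesssim\kappa\sigma^2\eta',\qquad\|\Delta^\circ\|_F\lesssim\kappa\sigma^2\sqrt m\,\eta\le\frac\lambda\kappa\,h^2\sqrt m\,\eta,$$
outside an event of total probability $4e^{-p}+e^{-s}\le\delta$.

The sample-size condition makes $h^2\sqrt m\,\eta$ small, so $D^\circ\in\mathcal D$ by (8). The linear terms in (12) cancel, leaving
$$\zeta\le1.1\kappa\,\|W_*^\top RZ\|\,\|Q\|_F\lesssim\kappa\cdot\sigma h\eta'\cdot\sigma h\sqrt m\,\eta\lesssim\kappa\sigma^2\eta'.$$
Lemma 11 proves (ii). ∎

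### D.3 The Gaussian operator-norm bound

We construct an exact fixed point of $G$ that is close to $\Sigma_\epsilon$ in operator norm.

*Step 1: a quadratic equation.* Consider triples $X=(X^E,X^\Delta,X^Q)$ in $\mathbb C^{d\times d}\times\mathcal L_{\mathbb C}\times\mathbb C^{(d-m)\times m}$. We regard them as block-diagonal matrices, with at most $3d$ rows and columns. They represent $(E,\ \Delta/(\kappa\sigma^2),\ Q/(\sigma h))$. Put
$$R_0(X)=\Sigma_y^{1/2}X^E\Sigma_y^{1/2},\qquad R(X)=R_0(X)-\kappa\sigma^2X^\Delta,$$
and define a linear map and a bilinear map by
$$\mathcal NX=\Big(0,\ \frac{\mathcal T_*(W_*^\top R_0(X)W_*)}{\kappa\sigma^2},\ \frac{Z^\top R(X)W_*}{\sigma h}\Big),$$
$$\mathcal B_0(X,\widetilde X)=-\Big(0,\ \frac h{\kappa\sigma}\mathcal T_*\big(W_*^\top R(X)Z\widetilde X^Q\big),\ Z^\top R(X)Z\widetilde X^Q\Big).$$
Suppose that
$$X=(E,0,0)+\mathcal NX+\mathcal B_0(X,X)\tag{13}$$
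and that $D=\Sigma_\epsilon+\kappa\sigma^2X^\Delta$ lies in $\mathcal D$. The third block of (13) identifies $\sigma hX^Q$ with the matrix $Q$ of (10). The second block and (12) then give $G(D)=D$.

By (9),
$$\|Z^\top R(X)W_*\|_\sharp,\ \|W_*^\top R(X)Z\|_\sharp\lesssim\sigma h\|X\|_\sharp,\qquad\|Z^\top R(X)Z\|_\sharp\lesssim h^2\|X\|_\sharp.$$
With $\|\mathcal T_*\|\le2.2\kappa$, it follows that $\|\mathcal N\|\le C$. The map $\mathcal N$ is strictly triangular in the three blocks, so $\mathcal N^3=0$ and $\|(I-\mathcal N)^{-1}\|\le C$.

Equation (13) is therefore equivalent to $X=X_1+\mathcal B(X,X)$, where
$$X_1=(I-\mathcal N)^{-1}(E,0,0),\qquad\mathcal B=(I-\mathcal N)^{-1}\mathcal B_0.$$
For $\beta=Ch^2$, the bilinear map satisfies
$$\|\mathcal B(X,\widetilde X)\|_F\le\beta\min\big\{\|X\|\|\widetilde X\|_F,\ \|X\|_F\|\widetilde X\|\big\}.\tag{14}$$
For $k\ge2$ define
$$X_k=\sum_{j=1}^{k-1}\mathcal B(X_j,X_{k-j}).$$
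Each $X_k$ is a fixed polynomial of degree at most $k$ in $\widetilde S$. If $\sum_kX_k$ converges absolutely, it solves (13).

*Step 2: the conditional bias vanishes.* Let $M\succeq0$ have range in $\mathcal C^\perp$, and evaluate these polynomials at $\widetilde S=M+\Sigma_\epsilon$. There $E$ equals
$$E_M:=\Sigma_y^{-1/2}(M-\Sigma_x)\Sigma_y^{-1/2},$$
and $R_0W_*=0$. Hence $\mathcal N(E_M,0,0)=0$ and $X_1=(E_M,0,0)$. Since $\mathcal B(X,\widetilde X)=0$ whenever $\widetilde X^Q=0$, induction gives $X_k=0$ at this point for all $k\ge2$.

Write the signal part of $Y$ as $U\Upsilon$, where $U$ is an orthonormal basis of $\mathcal C^\perp$. For $2\le k\le J$, let $\mu_k(\Upsilon)$ be the expectation of $X_k$ over the noise and $O$. It is a polynomial in $\Upsilon$ and does not depend on the law of the signal. It is unchanged when $\Upsilon$ is multiplied on the right by an orthogonal matrix, because the laws of the Gaussian noise matrix and of $O$ are rotation invariant. So it is a function of $\Upsilon\Upsilon^\top$.

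To determine this polynomial, suppose that the columns of $\Upsilon$ are i.i.d. $N(0,\Lambda)$, for any $\Lambda\succ0$. The columns of $YO$ are then i.i.d. Gaussian with covariance $U\Lambda U^\top+\Sigma_\epsilon$. So $\widetilde S=\sum_jw_jS_j$ for i.i.d. block covariances $S_j$ with this mean. Lemma 5 and the first paragraph give $\mathbb E\mu_k(\Upsilon)=0$.

The natural statistic of an exponential family is complete when the parameter set contains an open set (Lehmann & Romano, 2005, Theorem 4.3.1). Here that statistic is $\Upsilon\Upsilon^\top$. So $\mu_k$ vanishes almost everywhere, and being a polynomial it vanishes identically.

Return to the actual signal, and put $M=U\Upsilon\Upsilon^\top U^\top/N$. Since $\mathbb E\,O\Omega O^\top=I/N$, we have $\mathbb E[\widetilde S\mid\Upsilon]=M+\Sigma_\epsilon$. We conclude that
$$\mathbb E[X_1\mid\Upsilon]=(E_M,0,0),\qquad\mathbb E[X_k\mid\Upsilon]=0\quad(2\le k\le J).\tag{15}$$

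*Step 3: the first $J$ terms.* Since $x=\mathbb E[y\mid x]$, Jensen's inequality shows that the unit marginals of $\Sigma_y^{-1/2}x$ have $\psi_2$ norm at most $K$. By (3), $\|E_M\|\le\eta$ with probability at least $1-e^{-p}$. Condition on such a signal.

By (4), $E+I$ has the law of the matrix $F$ of Lemma 7, with $B_1=\Sigma_y^{-1/2}M^{1/2}$ and $B_2=\Sigma_y^{-1/2}\Sigma_\epsilon^{1/2}$. Both have norm at most $2$. We may thus regard each $X_k$ as a function of $\gamma$, and we write $L_k=L_{X_k}$.

We claim that for $1\le k\le J$,
$$\big\|\,\|X_k\|\,\big\|_{L^{p/k}}\le\ell_k,\qquad C_1\sqrt p\,\|L_k\|_{L^{p/k}}\le\ell_k,\tag{16}$$
where $\ell_1=C\eta$ and $\ell_k=2\beta\sum_{j=1}^{k-1}\ell_j\ell_{k-j}$.

For $k=1$ this follows from Lemmas 6 and 7 and (15). For $k\ge2$, the product rule and (14) give
$$L_k\le2\beta\sum_{j=1}^{k-1}\|X_j\|\,L_{k-j}.$$
Hölder's inequality with exponents $p/j$ and $p/(k-j)$ yields the second bound in (16). The first follows from Lemma 6, because $X_k$ has conditional mean zero and $p/k\ge1$. This proves the claim.

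The recursion for $\ell_k$ is the Catalan recursion, so $\ell_k\le\ell_1(8\beta\ell_1)^{k-1}$. Put $\alpha=e\ell_1$. As $h^2\eta$ is small, $\beta\alpha\le1/32$. Markov's inequality gives $\mathbb P(\|X_k\|>e^k\ell_k)\le e^{-p}$. Hence, with conditional probability at least $1-Je^{-p}$,
$$\|X_k\|\le\alpha\,4^{1-k}\qquad(1\le k\le J).\tag{17}$$

*Step 4: the remaining terms.* Both $J$ and $\sqrt d$ are at most $2^{J-1}$. So (17) implies
$$\sum_{\substack{i,j\le J\\ i+j>J}}\|X_i\|\|X_j\|_F\le\sqrt{3d}\;\alpha^2J\cdot\tfrac43\,4^{1-J}\le3\alpha^2.$$
Let $t_l=\sum_{J<k\le l}\|X_k\|_F$, so that $t_J=0$. Split the pairs $(i,j)$ contributing to $t_{l+1}$ according to whether neither, one or both indices exceed $J$. By (14) and (17),
$$t_{l+1}\le\beta\big(3\alpha^2+3\alpha t_l+t_l^2\big).$$
Since $7\beta\alpha\le1$, induction gives $t_l\le\alpha$ for all $l$. The series $X=\sum_kX_k$ therefore converges absolutely, and $\|X\|\le3\alpha\lesssim\eta$.

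*Step 5: conclusion.* Put $\Delta^\circ=\kappa\sigma^2X^\Delta$. Then
$$\|\Delta^\circ\|\lesssim\kappa\sigma^2\eta\le\frac\lambda\kappa\,h^2\eta,$$
so $D^\circ=\Sigma_\epsilon+\Delta^\circ$ lies in $\mathcal D$ by (8). By Step 1 it is a fixed point of $G$. Lemma 11 with $\zeta=0$ gives $\mathrm{err}_{\rm op}\lesssim\eta$. The total failure probability is at most $(J+4)e^{-p}\le(d+4)e^{-d}\delta\le\delta$. This proves (iii). ∎

## E Proofs of the Lower Bounds

Auxiliary symbols are local to each subsection, and $c'$ is a sufficiently small absolute constant.

### E.1 The Gaussian minimax rate

**Theorem 2 (Minimax lower bound).** *Let $d=3k$ and $m=2k$, with $k$ above an absolute constant, and let $\mathcal S$ consist of three diagonal $k\times k$ blocks. Fix $\lambda,\sigma^2>0$, $\kappa\ge7$ and $n\ge\max\{h^4,\kappa^2\}d$. Consider the Gaussian models with signal gap at least $\lambda$, moment-map constant at most $\kappa$, and*
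$$\|\Sigma_\epsilon\|\le\sigma^2,\qquad\|\Sigma_\epsilon-\tfrac{\sigma^2}2I\|\le\frac\lambda{100\kappa}.$$
*For every estimator, each of the following events has probability at least $1/2$ under some such model:*
$$\|\widehat P-P\|\ge c(\sqrt\nu+\kappa\nu)\sqrt{d/n},\qquad\|\widehat\Sigma_\epsilon-\Sigma_\epsilon\|\ge c\kappa\sigma^2\sqrt{d/n}.$$

*Proof.* *The base model.* Semicolons denote vertical stacking. Put $t=7/\kappa$, $B_0=(I;I;tI)$, $\Sigma_x=\lambda B_0B_0^\top$ and $\Sigma_\epsilon=\frac{\sigma^2}2I$. Let $P_0$ be the constraint projector.

The matrices $F_1=(I;-I;0)$, $F_2=(tI;0;-I)$ and $F_3=(0;tI;-I)$ have columns in the constraint subspace and norms at most $\sqrt2$. For $H=\mathrm{diag}(H_1,H_2,H_3)$,
$$F_1^\top HF_2=tH_1,\qquad F_1^\top HF_3=-tH_2,\qquad F_2^\top HF_3=H_3.$$
So the base model has moment-map constant at most $2\sqrt3/t\le\kappa/2$.

*The hypotheses.* Choose $e^{ck}$ unit vectors $v\in\mathbb R^k$ with $\|vv^\top-v'v'^\top\|\ge1/2$ for distinct $v,v'$. For $0<s\le c'/\kappa$ put
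$$R_v=I+svv^\top,\qquad B_v=(R_v;R_v^{-1};tI),\qquad\Sigma_x=\lambda B_vB_v^\top.$$
We have $B_v^\top B_v\succeq2I$ and $\|B_v-B_0\|_F\le\sqrt2s$. Hence the signal gap is at least $\lambda$ and $\|P_v-P_0\|\le s$. By (7), the moment-map constant is at most $\kappa$.

The matrix $F_v=(R_v^{-1};-R_v;0)$ satisfies $F_v^\top B_v=0$, and
$$\|F_v^\top B_{v'}\|=\|R_v^{-1}(R_{v'}^2-R_v^2)R_{v'}^{-1}\|\ge s/4.$$
Since $\|F_v\|\|B_{v'}\|\le5$, it follows that $\|P_v-P_{v'}\|\ge s/20$.

*First family.* Let $s=c'\kappa\nu\sqrt{d/n}$ and
$$\Sigma_\epsilon=\tfrac{\sigma^2}2I-\lambda\,\mathrm{diag}(R_v^2-I,\ R_v^{-2}-I,\ 0).$$
The condition on $n$ gives $s\le c'/\kappa$ and $\lambda s\le c'\sigma^2$, so these models belong to the class. Their noise covariances are separated by at least $\lambda s$.

The observation covariance differs from that of the base model only in the blocks $(1,3)$, $(2,3)$ and their transposes. The difference has Frobenius norm at most $2\lambda ts$. After whitening by the base covariance, this is at most $28c'\sqrt{d/n}$. The Kullback–Leibler divergence of $n$ samples from the base model is therefore at most $Cc'^2d$. Fano's inequality gives the covariance bound and the term $\kappa\nu$.

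*Second family.* Let $s=c'\sqrt{\nu d/n}\le c'/\kappa$ and $\Sigma_\epsilon=\frac{\sigma^2}2I$. Revealing the latent Gaussian factors can only increase the divergence, which is thus at most $n\lambda\|B_v-B_0\|_F^2/\sigma^2\le2c'^2d$. Fano's inequality gives the term $\sqrt\nu$. ∎

### E.2 Sub-Gaussian observations

**Theorem 3 (Sub-Gaussian lower bound).** *Let $d=4^j\ge16$, $m=d-1$, $\delta\le1/16$ and $n\ge1$. There are a support and two models satisfying Assumptions 1 and 2, with $K\le C$, $\kappa\le8$, $\lambda\ge1$ and $\|\Sigma_\epsilon-I\|\le1/800$, with the following property. For every estimator, under one of the two models,*
$$\mathbb P\Big(\|\widehat P-P\|\ge c\min\big\{1,\sqrt{d\log(1/\delta)/n}\big\}\Big)>\delta.$$

*Proof.* *The support.* Let $\mathsf H=(2I_4-\mathbf 1\mathbf 1^\top)^{\otimes j}$. This is a symmetric sign matrix with unit diagonal, norm $\sqrt d$, and row sums of modulus $\sqrt d$. Let $\mathcal S$ be the set of its $+1$ entries. Put $u_0=\mathbf 1/\sqrt d$ and $P_0=I-u_0u_0^\top$.

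Any $H\in\mathcal L$ can be written as $P_0HP_0+u_0a^\top+au_0^\top$. Its entries off $\mathcal S$ vanish, so
$$\|P_0HP_0\|_F^2\ge\frac1d\sum_{i,l}\frac{1-\mathsf H_{il}}2(a_i+a_l)^2\ge\Big(1-\frac2{\sqrt d}\Big)\|a\|^2\ge\frac{\|a\|^2}2.$$
Thus the moment-map constant at $P_0$ is at most $1+2\sqrt2\le4$.

*The covariances.* Let $t=c'\min\{1,\sqrt{d\log(1/\delta)/n}\}$. Choose $v\perp u_0$ with entries $\pm d^{-1/2}$, and put
$$u_1=u_0+tv,\qquad B=u_1u_1^\top-u_0u_0^\top.$$
With $\circ$ the entrywise product, the two pairs $(\Sigma_x,\Sigma_\epsilon)$ are
$$(u_0u_0^\top,\ I)\qquad\text{and}\qquad(u_1u_1^\top,\ I-B-B\circ\mathsf H).$$
Both noise covariances lie in $\mathcal L$. We have $\|B\|\le3t$, and
$$\|B\circ\mathsf H\|=\|\mathrm{diag}(u_1)\mathsf H\,\mathrm{diag}(u_1)-\mathrm{diag}(u_0)\mathsf H\,\mathrm{diag}(u_0)\|\le3t/\sqrt d.$$
The projectors differ by between $t/2$ and $t$, so the stated bounds on $\kappa$, $\lambda$ and $\Sigma_\epsilon$ hold, using (7). The observation covariances differ only by $B\circ\mathsf H$. This is the amplification described in Challenge 2.

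*The distributions.* Put $\Sigma=I+u_0u_0^\top$, $\vartheta=6t/\sqrt d$ and $F=(B\circ\mathsf H)/\vartheta$, so that $\|F\|\le1/2$. For $\omega\in\{0,\vartheta\}$ let
$$y\sim\tfrac{1-\omega}2N(0,\Sigma+F)+\tfrac{1+\omega}2N(0,\Sigma-F).$$
These laws have the two required covariances and satisfy Assumption 1 with an absolute $K$.

To split $y$ into signal and noise, set $x=\Sigma_x\Sigma_y^{-1}y+g$, with an independent $g\sim N(0,\Sigma_x-\Sigma_x\Sigma_y^{-1}\Sigma_x)$. Then $x$ has covariance $\Sigma_x$, and $\epsilon=y-x$ is uncorrelated with $x$ and has covariance $\Sigma_\epsilon$.

Revealing the mixture labels bounds the divergence of $n$ samples by $n\vartheta^2\le36c'^2\log(1/\delta)$. Every test therefore errs under one of the models with probability at least $\frac14e^{-n\vartheta^2}>\delta$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the projector nearer to $\widehat P$. ∎

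### E.3 The basin radius

Non-uniqueness for six variables and three factors goes back to Wilson & Worcester (1939). We need a quantitative version.

**Theorem 4 (Sharpness of the basin).** *For each $t\in(0,1/2]$ there are two Gaussian models with $d=6$, $m=3$, diagonal support and the same $\Sigma_y$, whose projectors differ by at least $t$. Both have $\lambda=2$, $\|\Sigma_\epsilon\|=2t$ and $c/t\le\kappa\le C/t$. In particular, both noise covariances lie within $C\lambda/\kappa$ of $D_0=0$.*

*Proof.* Let $\Pi=\mathbf 1\mathbf 1^\top/3$ and $\Pi'=I_3-\Pi$. Define
$$\Sigma_x^\pm=\begin{pmatrix}2\pm t&\sqrt{4-t^2}\\ \sqrt{4-t^2}&2\mp t\end{pmatrix}\otimes\Pi+\begin{pmatrix}1\pm t&-\sqrt{1-t^2}\\ -\sqrt{1-t^2}&1\mp t\end{pmatrix}\otimes\Pi',$$
$$\Sigma_\epsilon^\pm=\mathrm{diag}(t\mp t,\ t\pm t)\otimes I_3.$$
The two sums agree and are positive definite. Each signal covariance has rank three and $\lambda=2$. Swapping the two triples of coordinates exchanges the models, so they have the same $\kappa$.

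For the first model, $P=aa^\top\otimes\Pi+bb^\top\otimes\Pi'$, where
$$a=\tfrac12\big(\sqrt{2-t},\,-\sqrt{2+t}\big),\qquad b=\tfrac1{\sqrt2}\big(\sqrt{1-t},\,\sqrt{1+t}\big).$$
The entry $b_1^2$ changes by $t$ between the models, which gives the separation.

Let $H=\mathrm{diag}(H_1,H_2)$ be diagonal with $\|PHP\|_F\le1$. Each of the blocks
$$\Pi'(b_1^2H_1+b_2^2H_2)\Pi',\qquad\Pi(a_1^2H_1+a_2^2H_2)\Pi,\qquad\Pi'(a_1b_1H_1+a_2b_2H_2)\Pi$$
has norm at most one. For a diagonal $3\times3$ matrix $D$ and distinct $i,j,l$, we have $D_{ii}=(e_i-e_j)^\top D(e_i-e_l)$. So the first block bounds all of $b_1^2H_1+b_2^2H_2$. The second block bounds the trace of its combination, and the third bounds the traceless part of its combination.

The traces of $H_1,H_2$ thus solve a $2\times2$ system with bounded right side and determinant of modulus $|a_1^2b_2^2-a_2^2b_1^2|=t/4$. Their traceless parts solve such a system with determinant of modulus $b_1b_2(|a_1|b_2+|a_2|b_1)\ge c$. Hence $\|H\|_F\le C/t$, that is, $\kappa\le C/t$.

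Finally, suppose $\kappa\le1/(100t)$. Then $D_0=0$ would lie in the basin of both models, and Theorem 1 would give one estimator consistent for two different projectors under the same law. So $\kappa>1/(100t)$. ∎
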